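# The Convergence Rate of Value Iteration in Almost Non-Zeno Weighted Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $n$ iterations on a weighted timed game (WTG), the value iteration algorithm returns the best cost that Min can guarantee within $n$ moves. On almost non-Zeno WTGs, it is known to terminate with two clocks, and to converge, possibly without terminating, with more. We ask how slow this convergence can be on a single game. Our games are turn-based and almost non-Zeno, with non-negative weights, bounded clocks and finite value. With $k$ clocks, $O(\varepsilon^{-(k-1)})$ iterations always suffice to reach precision $\varepsilon$. For every $k\ge4$, one fixed game requires $\Theta(\varepsilon^{-(k-1)})$ iterations. With three clocks, there are games requiring $\Theta(\varepsilon^{-\alpha})$ iterations for a dense set of exponents $\alpha\in[1,2]$. The supremum of the exponents is therefore exactly $k-1$ for every $k\ge3$.

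## 1 Introduction

A *weighted timed game* is played on a timed automaton [2] whose locations and transitions carry costs. Player Min wants to reach a goal location cheaply, and her opponent Max wants the opposite. The *value* of the game is the infimum of the costs that she can guarantee.

The basic algorithm for these games is *value iteration* [1], which computes the value under the constraint that Min must finish within $n$ moves. If every cycle costs at least $1$, some finite $n$ gives the exact value [5]. In *almost non-Zeno* games, cycles of cost $0$ are allowed as well. Bouyer, Jaziri and Markey [6] showed that the value of such games can be approximated, although comparing it with a threshold is undecidable.

Vialard [12] proved that decidability returns with two clocks, because value iteration then terminates on the zero-cost parts of the game, called *kernels*. Guilmant et al. [10] extend this decidability result to negative weights. Vialard also gave a three-clock game on which the algorithm runs forever. In that game, Min halves her excess cost on each turn of a cycle, so $O(\log(1/\varepsilon))$ moves bring her within $\varepsilon$ of the value.

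This example suggests a question. *When value iteration does not terminate, how long may Min have to play in order to be $\varepsilon$-optimal?* We call this number of moves the *horizon* $H(\varepsilon)$, and we study its growth when the game is fixed and $\varepsilon$ tends to $0$.

Upper bounds are known. Busatto-Gaston, Monmege and Reynier [8, 9] prove convergence on the larger class of almost-divergent games without values $-\infty$. Their analysis uses an abstraction with order $\varepsilon^{-k}$ states for $k$ clocks. For the incomparable class of time-bounded games, Vialard and Ouaknine [13] obtain a polynomial bound whose degree depends on the number of locations. We know of no earlier lower bound whose degree grows with the number of clocks.

| Clocks | Value Problem | Horizon of every game | Horizon of some game |
|---|---|---|---|
| $2$ | Decidable [12] | $O(1)$ [12] | |
| $3$ | Undecidable [6] | $O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2+\delta})$, for each $\delta>0$ |
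| $k\ge4$ | Undecidable [6] | $O(\varepsilon^{-(k-1)})$ | $\Omega(\varepsilon^{-(k-1)})$ |

*Figure 1. Landscape for almost non-Zeno WTGs with non-negative weights and bounded clocks. Entries without a reference are proved here.*

### Contributions

In the three theorems below, games are turn-based, with non-negative integer weights and bounded clocks. Hidden constants may depend on the game and its initial configuration.

**Theorem 1.** *In an almost non-Zeno WTG with $k$ clocks, every configuration of finite value has horizon $O(\varepsilon^{-(k-1)})$.*

**Theorem 2.** *For all integers $2\le a\le B-2$, there is an almost non-Zeno WTG with three clocks and finite value whose horizon is $\Theta(\varepsilon^{-1-\log_B a})$.*

**Theorem 3.** *For every $k\ge4$, there is an almost non-Zeno WTG with $k$ clocks and finite value whose horizon is $\Theta(\varepsilon^{-(k-1)})$.*

Equivalently, for $k\ge4$ the worst error after $n$ iterations is $\Theta(n^{-1/(k-1)})$. The exponents in Theorem 2 are dense in $[1,2]$, and can be irrational. Thus a third clock takes the worst-case exponent from $0$ directly to $2$. We leave open whether a single three-clock game attains $\Theta(\varepsilon^{-2})$.

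The lower bounds cannot come from an undecidability or hardness reduction alone, since one finite game has to be slow at every precision. In Theorem 3, that game must make Min run through a constant fraction of an $\varepsilon$-grid of dimension $k-1$, for all $\varepsilon$ at once.

## 2 Definitions

**Definition 4.** A **weighted timed game** is a tuple $\mathcal G=(L_{\mathsf{Min}},L_{\mathsf{Max}},G,\mathcal X,T,w)$ of finite data, where:

- $L=L_{\mathsf{Min}}\uplus L_{\mathsf{Max}}$ is the set of **locations**, and $G\subseteq L_{\mathsf{Min}}$ is the set of **goals**.
- $\mathcal X$ is a set of $k\ge1$ **clocks**.
- $T$ is a set of **transitions** $\ell\xrightarrow{C,X}\ell'$ with $\ell\notin G$. The **guard** $C$ is a conjunction of comparisons between a clock and an integer, and $X\subseteq\mathcal X$ is the set of clocks to reset.
- $w:(L\setminus G)\cup T\to\mathbb N$ is the **weight function**.

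As in [8], clocks are **bounded**: for some integer $M\ge1$, every guard implies that all clocks are at most $M$. A **configuration** is a pair $(\ell,\nu)$ with $\ell\in L$ and $\nu\in[0,M]^{\mathcal X}$.

A **move** from $(\ell,\nu)$ consists of a delay $d\ge0$ and a transition $t:\ell\xrightarrow{C,X}\ell'$ such that $\nu+d\models C$. It is chosen by the owner of $\ell$, leads to $(\ell',(\nu+d)[X:=0])$, and has weight $d\,w(\ell)+w(t)$. A **run** is a sequence of consecutive moves, and its weight is the sum of their weights. A **play** is a maximal run. Plays that do not end in a goal are given weight $+\infty$.

A **strategy** chooses a player's moves as a function of the run so far. The **value** $\mathsf{Val}(c)$ of a configuration $c$ is the infimum, over strategies of Min, of the supremum of the weights of the compatible plays from $c$. We define $\mathsf{opt}_n(c)$ in the same way, except that plays with more than $n$ moves are given weight $+\infty$. The functions $\mathsf{opt}_n$ are the iterates of value iteration. When $\mathsf{Val}(c)$ is finite, the **horizon** of $c$ is
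$$H(\varepsilon)=\inf\{n:\mathsf{opt}_n(c)\le\mathsf{Val}(c)+\varepsilon\}.$$

Let $N\ge1$, and add a dummy clock $0$ with $\nu(0)=0$. We write $\nu\approx_N\nu'$ if $\nu(x)-\nu(y)-q$ and $\nu'(x)-\nu'(y)-q$ have the same sign for all $x,y\in\mathcal X\cup\{0\}$ and $q\in\frac1N\mathbb Z$. Two configurations are $\approx_N$-equivalent if their valuations are and their locations coincide. The classes of $\approx_N$ are convex, and those of $\approx_1$ are the usual **regions**.

**Definition 5.** $\mathcal G$ is **almost non-Zeno** if there is $\kappa>0$ such that every finite run whose first and last configurations are $\approx_1$-equivalent has weight $0$ or at least $\kappa$.

The following invariance property is standard (compare the timed automorphisms of [3]). Its proof is in Appendix A.1.

**Lemma 6.** *If $c\approx_Nc'$, there is a prefix-preserving bijection between the runs from $c$ and the runs from $c'$ with the following properties. Corresponding runs use the same transitions, and their valuations before and after each delay are $\approx_N$-equivalent. Corresponding delays differ by at most $2/N$, and if one is zero then so is the other.*

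## 3 Cutting Almost Non-Zeno Games into Kernel Games

Fix an almost non-Zeno WTG $\mathcal G$. We cut its plays into a bounded number of phases, each of which is free of cost until its last move. This is the idea behind the semi-unfolding of [6], but we will not need to unfold the game.

**Definition 7.** A valuation or configuration is **thin** if some clock has an integer value, and **thick** otherwise. A move $(d,t)$ from $(\ell,\nu)$ is **free** if $w(t)=0$ and

- either $w(\ell)=0$,
- or $d=0$ and $\nu$ is thin.

All other moves are **charged**.

Free moves have weight $0$, and the bijection of Lemma 6 preserves both kinds of move.

**Lemma 8.** *For every $W$ there is $K$ such that every finite run of weight at most $W$ has at most $K$ charged moves.*

*Proof.* Let $\rho$ be a run with $\approx_1$-equivalent endpoints that contains a charged move. We claim that its weight is at least $\kappa$.

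Otherwise its weight is $0$, so the charged move has delay $0$ and starts from a thick configuration $(\ell,\nu)$ with $w(\ell)>0$. For small $d>0$ we have $\nu+d\approx_1\nu$. Use this delay instead, and complete the run by Lemma 6. We obtain a run $\rho'$ of positive weight, with the same transitions and regions as $\rho$. Regions are convex, and valuations and weights are affine in the delays. Hence convex combinations of the delays of $\rho$ and $\rho'$ give runs with $\approx_1$-equivalent endpoints and arbitrarily small positive weight. This contradicts Definition 5.

Now let $R$ be the number of $\approx_1$-classes of configurations. Among any $R+1$ successive charged moves, two start in the same class. A run with $m$ charged moves therefore has weight at least $\kappa\lfloor m/(R+1)\rfloor$. ∎

The **exit weight** $e(c)$ is $0$ if $c$ is a goal configuration, and $+\infty$ if $c$ is any other configuration without moves. Otherwise, for $c$ belonging to Min (resp. Max), it is the infimum (resp. supremum) of
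$$\mathsf{weight}(c\to c')+\mathsf{Val}(c')$$
over the charged moves $c\to c'$. Here $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Let $w_{\max}$ be the largest weight of a location. The next lemma is a form of the Lipschitz property used in [6, 8].

**Lemma 9.** *Let $W$ and $K$ be as in Lemma 8. If $c\approx_Nc'$ and $e(c)<W$, then $e(c')\le e(c)+2Kw_{\max}/N$.*

*Proof.* If $c$ has no charged move, then $e(c')=e(c)$ by Lemma 6. Otherwise, $e(c)$ is the value of the game from $c$ in which the first move must be charged.

Take a strategy of Min in that game that guarantees a weight below $W$ and arbitrarily close to $e(c)$. Its plays have at most $K$ charged moves. Transport it to $c'$ by Lemma 6. Free moves keep weight $0$, and the weight of each charged move changes by at most $2w_{\max}/N$. ∎

A set $E$ of configurations defines a **kernel game**, in which the players make free moves and $E$ is the set of configurations where an exit is acceptable to Min. Its **attractor** is the increasing sequence where $A_0=\emptyset$ and $A_{n+1}$ consists of:

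- the configurations of Min that are in $E$ or have a free move into $A_n$;
- the configurations of Max that are in $E$ and all of whose free moves lead into $A_n$.

**Theorem 10.** *There is an integer $C$, depending only on $\mathcal G$, such that whenever $E$ is a union of $\approx_N$-classes, the sequence $(A_n)$ is constant from $n=CN^{k-1}$ on.*

We prove this in Section 4. We first derive the upper bound from it.

*Proof of Theorem 1.* Let $c_0$ have finite value and let $0<\varepsilon\le1$. Put $W=\mathsf{Val}(c_0)+2$ and take $K$ from Lemma 8. Choose $N=O(1/\varepsilon)$ such that $\eta=(2Kw_{\max}+2)/N$ satisfies $(K+1)\eta\le\varepsilon$.

Min plays in phases. Suppose that a phase starts at $c$, with $\mathsf{Val}(c)\le\mathsf{Val}(c_0)+1$. Put $\theta=\mathsf{Val}(c)+1/N<W$. Let $E$ be the union of the $\approx_N$-classes that meet $\{e\le\theta\}$. It contains the goals, and by Lemma 9,
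$$e\le\theta+2Kw_{\max}/N\quad\text{on }E.$$
Let $A=A_{CN^{k-1}}$, which is a fixed point by Theorem 10.

We claim that $c\in A$. Otherwise, Max can keep the play outside $A$ by free moves, either forever or until one of two events occurs:

- Min plays a charged move or is stuck. Her configuration is outside $A$, hence outside $E$, so its exit weight exceeds $\theta$.
- The play reaches a configuration of Max outside $E$. Then he is stuck, or he has a charged move whose weight plus the value of its target exceeds $\theta$.

Every strategy of Min thus admits a play of weight greater than $\theta$. This contradicts $\mathsf{Val}(c)<\theta$.

Min now follows the attractor. At one of her non-goal configurations in $E$, she plays a charged move that is within $1/N$ of the exit weight. At her other configurations she plays a free move to a lower level of the attractor. Configurations of Max in $A$ lie in $E$, so he is never stuck, and his free moves also lower the level. Within $CN^{k-1}$ moves, a goal is reached or a charged move is played, and the phase ends.

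During the phase, the sum of the accumulated weight and the current value grows by at most $\eta$. Throughout the first $K+1$ phases, this sum is therefore at most $\mathsf{Val}(c_0)+\varepsilon$. By Lemma 8, they cannot all end with a charged move. So Min reaches a goal with weight at most $\mathsf{Val}(c_0)+\varepsilon$, within $(K+1)CN^{k-1}$ moves. ∎

## 4 Attractors in $k$-Clock Kernel Games

There are order $N^k$ classes of configurations, but only order $N^{k-1}$ thin ones. We show that the attractor cannot keep growing for long without gaining a thin class. This plays the role of the step in [12] that adds a reset to every transition.

*Proof of Theorem 10.* By Lemma 6, every $A_n$ is a union of $\approx_N$-classes. A class is determined by its location, the integer parts of the numbers $N\nu(x)$, and the order of their fractional parts relative to each other and to $0$. In a thin class, one of the integer parts is a multiple of $N$. Hence there are at most $C_1N^{k-1}$ thin classes, where $C_1$ depends only on $\mathcal G$.

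Let $C_2=kM|L|(2|L|+1)$. It suffices to prove the following claim, since the attractor then stabilises within $(C_2+2)(C_1N^{k-1}+1)$ steps.

*Claim. If $A_n$ and $A_{n+C_2+2}$ contain the same thin configurations, then $A_{n+C_2+1}=A_{n+C_2+2}$.*

Let $\Theta$ be this common thin part. Fix a **diagonal**, that is, a set $\{\nu+d:d\in\mathbb R\}\cap[0,M]^{\mathcal X}$, ordered by time. Its thick valuations form at most $kM$ open **segments**, and every guard is constant on each segment.

Fix a segment $I$. For $S\subseteq I$, let $\Diamond S$ be the set of points of $I$ that are at or before some point of $S$. Let $\Box S=I\setminus\Diamond(I\setminus S)$. Thus $\Diamond S$ is a prefix of $I$, and $\Box S$ is a suffix. Write $A_m(\ell)=\{\nu\in I:(\ell,\nu)\in A_m\}$.

For $n\le m\le n+C_2+1$, we separate the free moves to thin targets from those to thick targets:
$$A_{m+1}(\ell)=\begin{cases}F(\ell)\cup P_m(\ell)&\text{if }\ell\in L_{\mathsf{Min}},\\ F(\ell)\cap P_m(\ell)&\text{if }\ell\in L_{\mathsf{Max}}.\end{cases}$$

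- For Min, $F(\ell)$ is the set of $\nu\in I$ such that $(\ell,\nu)$ is in $E$ or has a free move into $\Theta$. The set $P_m(\ell)$ consists of the $\nu\in I$ with a free move to a thick configuration of $A_m$.
- For Max, $F(\ell)$ is the set of $\nu\in I$ such that $(\ell,\nu)$ is in $E$ and all its free moves to thin targets lead into $\Theta$. The set $P_m(\ell)$ consists of the $\nu\in I$ all of whose free moves to thick targets lead into $A_m$.

Note that $F(\ell)$ does not depend on $m$.

A free move between thick configurations starts in a location of weight $0$ and resets no clock. It ends in $I$ or in a later segment of the diagonal, and the same targets in later segments are available from every point of $I$. Hence, for Min, $P_m(\ell)$ is a union of sets $\Diamond A_m(\ell')$ and possibly $I$. For Max, it is an intersection of sets $\Box A_m(\ell')$ and possibly $\emptyset$. The empty union is $\emptyset$ and the empty intersection is $I$.

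For any $F\subseteq I$, any prefix $P$ and any suffix $Q$, we have
$$\Diamond(F\cup P)=\Diamond F\cup P,\qquad \Diamond(F\cap Q)\in\{\emptyset,\Diamond F\},$$
$$\Box(F\cap Q)=\Box F\cap Q,\qquad \Box(F\cup P)\in\{I,\Box F\}.$$
The second property holds because $F\cap Q$, if non-empty, is cofinal in $F$. The second line follows from the first by complementation.

Prefixes are totally ordered by inclusion, and so are suffixes. By induction on $m$, the set $P_m(\ell)$ therefore belongs to
$$\{\emptyset,I\}\cup\{\Diamond F(\ell'),\ \Diamond A_n(\ell'):\ell'\in L\}$$
when $\ell$ belongs to Min, and to the same family with $\Box$ in place of $\Diamond$ when $\ell$ belongs to Max. So the increasing sequence $A_{n+1}(\ell),\dots,A_{n+C_2+2}(\ell)$ changes at most $2|L|+1$ times.

Summing over locations and segments, the attractor changes on the diagonal in at most $C_2$ of these $C_2+1$ steps. At some step it is therefore unchanged there. But the restriction of $A_{m+1}$ to the thick part of the diagonal is determined by that of $A_m$ and by $\Theta$. So it remains unchanged up to $A_{n+C_2+2}$. This holds for every diagonal, which proves the claim. ∎

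## 5 Register Games

We describe our slow games as programs.

**Definition 11.** A **register game** has $D$ registers with values in $[0,1]$, initially $1$, and a finite flowchart with four kinds of instruction:

- A specified player **chooses** one of finitely many successors.
- A specified player **sets** a register $r$ to any value in $[0,1]$.
- Max **raises** a register $r$ to any value in $[r,1]$.
- The game **stops**, with a payoff given by a rational affine function of the registers.

Min minimises the payoff, and infinite plays have payoff $+\infty$. We write $\mathsf{val}$ for the value, and $\mathsf{val}_n$ for the value when Min must finish within $n$ instructions.

**Lemma 12.** *For every register game with $D$ registers, there are an almost non-Zeno WTG with $D+1$ clocks, a configuration $c$, and integers $\lambda\ge1$ and $\mu\ge0$ such that*
$$\mathsf{Val}(c)=\lambda\,\mathsf{val}+\mu,\qquad \mathsf{opt}_n(c)=\lambda\,\mathsf{val}_{\lfloor n/(D+1)\rfloor}+\mu.$$
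*Each instruction takes $D+1$ moves and one time unit.*

The proof is in Appendix A.2. It stores numbers by wrapping clocks around the unit interval, as in [11].

A payoff may be a maximum of affine functions, since Max can choose among them. For an affine function $g$ that does not involve the register $r$, the **assignment** $r\leftarrow g$ means:

> Min sets $r$. Then Max either stops with payoff $|r-g|$ or lets the game continue.

If $g$ involves $r$, the assignment stands for $r'\leftarrow g$ followed by $r\leftarrow r'$, where $r'$ is a **scratch** register whose content is lost. Letting the opponent check an update in this way is the usual device of undecidability proofs for WTGs [4, 6, 7].

Max is **$\varepsilon$-vigilant** if he stops during an assignment exactly when this gives a payoff above $\varepsilon$. The following is immediate.

**Observation 13.** *If $g\in[0,1]$, Min can perform $r\leftarrow g$ exactly, and a stop by Max then has payoff $0$. In a play of payoff at most $\varepsilon$ against an $\varepsilon$-vigilant Max, every assignment is completed with error at most $2\varepsilon$.*

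Both programs below begin with $y\leftarrow0$. Max can stop there with a non-negative payoff, so $\mathsf{val}\ge0$.

## 6 Slow Value Iteration with Three Clocks

We use two registers, $x$ and $y$. Min must bring $y$ from $0$ to $1$ by steps of order $\varepsilon$. Before each step, Max delays her by walking $x$ through the gaps of a Cantor set.

Fix $2\le a\le B-2$. The **blocks** of depth $m$ are the images of $[0,1]$ under compositions of $m$ maps of the form
$$x\mapsto(x+d)/B,\qquad d\in\{B-a,\dots,B-1\}.$$
There are $a^m$ of them, each of length $B^{-m}$. The images of $Z_0=[0,1/B]$ and $Z_1=[1/B,(B-a)/B]$ under the same compositions are the **$0$-gaps** and **$1$-gaps** of depth $m$.

From left to right, a block of depth $m$ consists of a $0$-gap, a $1$-gap, and $a$ blocks of depth $m+1$. Distinct gaps have disjoint interiors. Let $\Gamma_b$ be the union of all $b$-gaps.

In the subgame $\mathrm{Test}_b$, Min repeatedly chooses one of the following:

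- perform $x\leftarrow Bx-d$ for some $d\in\{B-a,\dots,B-1\}$, with scratch $y$;
- stop with payoff $\mathrm{dist}(x,Z_b)$.

**Lemma 14.** *If $x$ lies in a $b$-gap of depth $m$, Min can force payoff $0$ in $\mathrm{Test}_b$ within $O(m+1)$ instructions. If $\mathrm{dist}(x,\Gamma_b)>2\varepsilon$, every play against an $\varepsilon$-vigilant Max has payoff above $\varepsilon$.*

*Proof.* For the first statement, Min exactly undoes the $m$ maps defining the gap.

For the second, take a play of payoff at most $\varepsilon$. At its end, $\mathrm{dist}(x,\Gamma_b)\le2\varepsilon$. Suppose that an assignment changes $x$ into $x'$, and that $x'$ is within $2\varepsilon$ of $u\in\Gamma_b$. Then $x$ is within $4\varepsilon/B\le2\varepsilon$ of $(u+d)/B\in\Gamma_b$. By backward induction, $\mathrm{dist}(x,\Gamma_b)\le2\varepsilon$ at the start. ∎

*Proof of Theorem 2.* Consider the following program, where the bit $b$ is stored in the flowchart.

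1. Perform $y\leftarrow0$.
2. Max sets $x$. Put $b=0$.
3. Min chooses one of:
   - (a) stop with payoff $1-y$;
   - (b) *accuse*: perform $x\leftarrow x$ with scratch $y$, and enter $\mathrm{Test}_{1-b}$;
   - (c) go to line 4.
4. Max chooses one of:
   - (a) raise $x$, flip $b$, and go to line 3;
   - (b) perform $y\leftarrow y$ with scratch $x$, and go to line 2.

The assignments $x\leftarrow x$ and $y\leftarrow y$ let Min shift a register by $\varepsilon$, at the risk of a payoff $\varepsilon$. Call **row** the part of a play between two visits to line 2.

*Upper bound.* Let $0<\varepsilon<1$, and let $m$ be least with $B^{-m}\le\varepsilon$. Min starts with $y=0$, and replaces $y$ by $\min(1,y+\varepsilon)$ at each execution of 4(b). At line 3 she stops if $y=1$. Otherwise she accuses if $x$ is within $\varepsilon$ of a $(1-b)$-gap of depth at most $m$. In that case she shifts $x$ into this gap and applies Lemma 14. All resulting payoffs are at most $\varepsilon$.

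Suppose that she chooses 3(c). Then $x$ lies in no block of depth $m$, because such a block has length at most $\varepsilon$ and contains gaps of both types. So $x$ lies in a $b$-gap of depth less than $m$, and in no $(1-b)$-gap of depth less than $m$.

Within a row, $x$ never decreases and $b$ alternates, so no gap is used twice. There are at most $2a^m$ gaps of depth less than $m$, and there are $O(1/\varepsilon)$ rows. The play therefore has $O(a^m/\varepsilon+m)=O(\varepsilon^{-1-\log_Ba})$ instructions. In particular, $\mathsf{val}=0$.

*Lower bound.* Let $\varepsilon\le1/(10B)$, and let $m$ be greatest with $B^{-m-1}\ge10\varepsilon$. Max is $\varepsilon$-vigilant. In each row he visits the midpoints of the $2a^m$ gaps of depth $m$ from left to right, and then chooses 4(b). The types of these gaps alternate, starting with $0$. So at line 3, $x$ is always the midpoint of a $b$-gap, and $\mathrm{dist}(x,\Gamma_{1-b})\ge5\varepsilon$.

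Take a play of payoff at most $\varepsilon$. It contains no accusation: after $x\leftarrow x$ the distance would still be at least $3\varepsilon$, and Lemma 14 would apply. Hence it ends at 3(a), with $y\ge1-\varepsilon$.

The register $y$ starts at most $2\varepsilon$ and gains at most $2\varepsilon$ per row. So the play contains $\Omega(1/\varepsilon)$ complete rows, each with $2a^m=\Omega(\varepsilon^{-\log_Ba})$ visits to line 3. Thus $\mathsf{val}_n\ge\varepsilon$ unless $n=\Omega(\varepsilon^{-1-\log_Ba})$.

Lemma 12 transfers both bounds to a three-clock WTG. ∎

## 7 Slow Value Iteration with Four Clocks or More

In Section 6, the gaps used at different precisions are disjoint, so they cannot occupy a constant fraction of $[0,1]$ at every precision. We now let Max walk on a full grid of mesh $2^{-j}$, and make two changes.

- The register $y$ records the mesh: it is an odd multiple of $2^{-j}$. We call $j$ the **level**.
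- A successful accusation does not end the game, but restarts it at level $j-1$.

With an error budget $\varepsilon$, Min can pretend to be at any very fine level and make successful accusations there. We will see that this only ever returns her to the beginning of a level whose mesh is of order $\varepsilon$.

### 7.1 Testing a Register at a Given Level

Let $\Lambda(v)=\min(2v,2-2v)$ be the tent map on $[0,1]$. Its iterates are $\Lambda^j(v)=\mathrm{dist}(2^jv,2\mathbb Z)$. In particular, $\Lambda^j(v)=1$ exactly when $v$ is an odd multiple of $2^{-j}$.

Let $v$ and $s$ be registers, and let $J\subseteq[0,1]$ be a closed interval with rational endpoints. In the subgame $\mathrm{Test}(v,s,J)$, which uses a third register as scratch, Min repeatedly chooses one of the following:

- perform $v\leftarrow2v$ and then $s\leftarrow2s$;
- perform $v\leftarrow2-2v$ and then $s\leftarrow2s$;
- stop with payoff $\max(1-s,\mathrm{dist}(v,J))$.

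Multiplying a register until it reaches $1$ is the principle of the zero tests in [10]. We say that the test is **$\delta$-true** if, for some $j\ge0$,
$$|s-2^{-j}|\le\delta\quad\text{and}\quad\mathrm{dist}(v,\Lambda^{-j}(J))\le\delta.$$

**Lemma 15.** *If the test is $0$-true, Min can force termination with payoff $0$. If it is not $2\varepsilon$-true, every play against an $\varepsilon$-vigilant Max has payoff above $\varepsilon$.*

*Proof.* For the first statement, Min applies $\Lambda$ exactly $j$ times and stops.

For the second, take a play of payoff at most $\varepsilon$. At its end, the test is $2\varepsilon$-true with $j=0$. Suppose that one iteration changes $(v,s)$ into $(v',s')$, with $|s'-2^{-j}|\le2\varepsilon$ and $|v'-u|\le2\varepsilon$ for some $u\in\Lambda^{-j}(J)$.

By Observation 13, $|2s-2^{-j}|\le4\varepsilon$, so $s$ is within $2\varepsilon$ of $2^{-j-1}$. Likewise, $v$ is within $2\varepsilon$ of $u/2$ or of $1-u/2$, both of which lie in $\Lambda^{-j-1}(J)$. By backward induction, the test is $2\varepsilon$-true at the start. ∎

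### 7.2 The Game

Let $D=k-1\ge3$. The registers are $y,x_1,\dots,x_{D-1}$, and the flowchart stores bits $b_1,\dots,b_{D-1}$. Put $J_0=[\frac12,1]$ and $J_1=[0,\frac12]$. Observe that
$$\Lambda^j(x)\notin J_b\iff|2^jx-m|<\tfrac12\text{ for some integer }m\equiv b\pmod 2.\tag{1}$$

1. Perform $y\leftarrow0$.
2. Max sets every $x_i$. Put every $b_i=0$.
3. Min chooses one of:
   - (a) stop with payoff $\frac12-y$;
   - (b) *accuse* an index $i$. Let $s$ denote a fixed register $x_{i'}$ with $i'\ne i$. Min sets $s$. Max may enter $\mathrm{Test}(y,s,\{1\})$ or $\mathrm{Test}(x_i,s,J_{b_i})$. If he enters neither, perform $y\leftarrow2s$ and go to line 2;
   - (c) go to line 4.
4. Max chooses one of:
   - (a) for some $i$, raise $x_i$, flip $b_i$, set $x_1,\dots,x_{i-1}$, put $b_1=\dots=b_{i-1}=0$, and go to line 3;
   - (b) *advance*. Let $s$ denote $x_1$. Min sets $s$. Max may enter $\mathrm{Test}(y,s,\{1\})$. If he does not, perform $y\leftarrow y+2s$ with scratch $x_2$, and go to line 2.

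A test never returns, and $D\ge3$ leaves it a scratch register.

**Lemma 16.** *This game has value $0$.*

*Proof.* At line 1, Min sets $y=2^{-j}$ for an arbitrary $j\ge1$. If Max stops there, the payoff is at most $2^{-j}$. From then on she performs assignments exactly, and keeps $y$ an odd multiple of $2^{-j}$, where $j\ge1$ is the current level.

At line 3 she stops if $y\ge\frac12$. Otherwise $j\ge2$. She then accuses an index $i$ with $\Lambda^j(x_i)\in J_{b_i}$ if there is one, and goes to line 4 if there is none. Whenever she sets $s$, she chooses $s=2^{-j}$.

All assigned values lie in $[0,1]$, and all tests offered to Max are $0$-true. So every payoff after line 1 is at most $0$.

It remains to prove termination. An accusation lowers the level. An advance keeps the level and adds $2^{1-j}$ to $y$. Hence both occur finitely often.

Between them, each time Min chooses 3(c), property (1) gives unique integers $m_i\in\{0,\dots,2^j\}$ with $|2^jx_i-m_i|<\frac12$ and $m_i\equiv b_i\pmod2$. A step 4(a) with index $i$ does not decrease $x_i$ and flips $b_i$. If it is followed by 3(c), it has therefore increased $m_i$ and left $m_{i+1},\dots,m_{D-1}$ unchanged. So $(m_{D-1},\dots,m_1)$ increases lexicographically, which can happen only finitely often. ∎

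**Lemma 17.** *Let $p\ge5$, $h=2^{-p}$ and $\varepsilon=h/32$. Max has a strategy against which every play of payoff at most $\varepsilon$ has at least $2^{pD}/8$ instructions.*

*Proof.* Call $y$ **active** if it is within $2\varepsilon$ of an odd multiple of $h$. Call it **safe** if it is at distance more than $2\varepsilon$ from every positive even multiple of $h$.

Max is $\varepsilon$-vigilant. He enters a test if and only if he is offered one that is not $2\varepsilon$-true, and then he enters such a test. At line 2 he sets every $x_i$ to $0$. Until the next visit to line 2, he plays as follows.

- If $y$ is not active, he always chooses 4(a) with $i=1$ and leaves $x_1$ unchanged.
- If $y$ is active, he uses 4(a) to run through all vectors $(x_{D-1},\dots,x_1)=(m_{D-1}h,\dots,m_1h)$ with $0\le m_i<2^p$, in lexicographic order. This maintains $b_i\equiv m_i\pmod2$. He then advances.

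Take a play of payoff at most $\varepsilon$. By Lemma 15 and Observation 13, it enters no test, every test offered is $2\varepsilon$-true, and every assignment has error at most $2\varepsilon$. It must end at 3(a).

We prove that at every visit to line 2,
$$y\text{ is safe}\quad\text{and}\quad y\le(3q+2)h,\tag{2}$$
where $q$ is the number of advances so far. This holds at the first visit, since then $y\le2\varepsilon$.

Assume (2), and suppose that Min next sets $s$. Since $\mathrm{Test}(y,s,\{1\})$ is $2\varepsilon$-true, there is $j$ such that $|s-2^{-j}|\le2\varepsilon$ and $y$ is within $2\varepsilon$ of an odd multiple of $2^{-j}$. Safety implies $j\ge p$. There are two cases.

*Min is accusing an index $i$.* Suppose that $j=p$. Then $y$ is active, so $x_i=m_ih$ with $m_i\equiv b_i\pmod2$. The second test is $2\varepsilon$-true for some $j'$. We have $|2^{-j'}-h|\le4\varepsilon<h/2$, which forces $j'=p$. But by (1), $x_i$ is at distance at least $h/2>2\varepsilon$ from $\Lambda^{-p}(J_{b_i})$, a contradiction.

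Hence $j\ge p+1$, and the new value of $y$ is at most
$$2(h/2+2\varepsilon)+2\varepsilon=h+6\varepsilon.$$
This value is safe and at most $2h$.

*Max is advancing.* Then $y$ is within $2\varepsilon$ of an odd multiple $r$ of $h$. The distance from $r$ to the odd multiples of $h/2$ is $16\varepsilon$, so $j\ne p+1$. Thus $2^{1-j}$ either equals $2h$ or lies in $(0,h/2]$. In both cases, $r+2^{1-j}$ is at distance at least $16\varepsilon$ from every even multiple of $h$.

The new value of $y$ is within $2\varepsilon+4\varepsilon+2\varepsilon=8\varepsilon$ of $r+2^{1-j}$, so it is safe. It exceeds the old value by at most $2h+6\varepsilon\le3h$. This proves (2).

At the end of the play, $y\ge\frac12-\varepsilon$. By (2), the number of advances is at least $(2^{p-1}-3)/3\ge2^p/8$. Each advance is preceded by its own enumeration, which visits line 3 exactly $2^{p(D-1)}$ times. ∎

*Proof of Theorem 3.* By Lemmas 16 and 17, for every $p\ge5$,
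$$\mathsf{val}_n-\mathsf{val}\ge2^{-p}/32\quad\text{whenever }n<2^{pD}/8.$$
Lemma 12 gives an almost non-Zeno WTG with $D+1=k$ clocks, finite value, and horizon $\Omega(\varepsilon^{-(k-1)})$. Theorem 1 gives the matching upper bound. ∎

**Remark 18.** Theorems 1–3 also hold if the horizon counts elapsed time instead of moves. Indeed, every move lasts at most $M$ time units, and in the games of Lemma 12 every instruction lasts exactly one. For $k\ge4$, imposing a deadline $\tau$ on the game of Theorem 3 therefore raises its value by $\Theta(\tau^{-1/(k-1)})$ as $\tau\to\infty$.

## A Proofs of Sections 2 and 5

### A.1 Proof of Lemma 6

Let $\nu$ and $\nu'$ be the valuations of $c$ and $c'$. For $q\in\frac1N\mathbb Z$ and $x\in\mathcal X\cup\{0\}$, put
$$\varphi(q-\nu(x))=q-\nu'(x).$$
By the definition of $\approx_N$, this map is well defined and strictly increasing. Extend it by linear interpolation to an increasing bijection of $\mathbb R$.

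The map $\varphi$ fixes $\frac1N\mathbb Z$ pointwise, so $|\varphi(\tau)-\tau|\le1/N$ for all $\tau$. It also commutes with translation by $1/N$. Hence $\tau-\tau'-q$ and $\varphi(\tau)-\varphi(\tau')-q$ have the same sign for all $\tau,\tau'\in\mathbb R$ and $q\in\frac1N\mathbb Z$.

Map a run from $c$ that takes its transitions at dates $\tau_1\le\tau_2\le\cdots$ to the run from $c'$ that takes them at dates $\varphi(\tau_1)\le\varphi(\tau_2)\le\cdots$. The value of a clock $x$ is the current date minus the date of its last reset. Initially the latter is $-\nu(x)$, which $\varphi$ maps to $-\nu'(x)$. So corresponding valuations are $\approx_N$-equivalent and satisfy the same guards.

The statements about delays follow from $|\varphi(\tau)-\tau|\le1/N$ and the injectivity of $\varphi$. The inverse bijection is given by $\varphi^{-1}$. ∎

### A.2 Proof of Lemma 12

We use a clock $z$, and a clock $\xi_r$ for each register $r$. Each instruction is simulated by a **round**, which starts with $z=0$ and $\xi_r=1-r$ for all $r$. The initial valuation is thus $0$ on every clock.

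The locations of a round are pairs $(\iota,S)$, where $\iota$ is the instruction and $S$ is the set of registers whose clock has already been reset in this round. They belong to the player who acts in $\iota$, or to Min if $\iota$ is a stop. Call a register **kept** if $\iota$ neither sets nor raises it.

For each $r\notin S$, a transition from $(\iota,S)$ to $(\iota,S\cup\{r\})$ resets $\xi_r$. Its guard contains:

- $\xi_r=1$ if $r$ is kept, and $\xi_r\ge1$ if $r$ is raised;
- $z\le1$, and $\xi_{r'}\le1$ for every kept register $r'\notin S$.

When $S$ contains all registers, a **closing** transition with guard $z=1$ resets $z$. There is one to $(\iota',\emptyset)$ for each successor $\iota'$ of $\iota$. If $\iota$ is a stop, the closing transition leads to the goal. We add to all guards the redundant condition that every clock is at most $2$.

The clock $\xi_r$ reaches $1$ when $z=r$. If it is reset when $z=u$, it ends the round with value $1-u$, which encodes $u$. So kept registers are unchanged, a raised register does not decrease, and a set register is unconstrained. Every legal update can be realised by resetting the clocks in chronological order.

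The player is never stuck. The remaining kept registers can be handled in increasing order, and a register that is set or raised can then be handled at $z=1$. Every round has $D+1$ moves and lasts one time unit.

All weights are $0$ outside the rounds of stop instructions. Choose $\lambda$ so that every payoff $f$ satisfies $\lambda f=a_0+\sum_ra_rr$ with integer coefficients. Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. For the corresponding stop $\iota$, give $(\iota,S)$ the weight
$$\sum_{r\notin S}a_r^++\sum_{r\in S}a_r^-.$$
Give its closing transition the weight $\mu+a_0-\sum_ra_r^-$, where $\mu$ is large enough to make all these weights non-negative.

In such a round, each register $r$ stays outside $S$ for time $r$ and inside $S$ for time $1-r$. The total weight is therefore $\lambda f+\mu$.

Rounds of stop instructions lie on no cycle. So every run that returns to its initial location has weight $0$, and the game is almost non-Zeno. Since each round is controlled by a single player, strategies transfer in both directions, which gives both identities. ∎
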